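# Limits of Quantization for Robust Multi-Hypothesis Testing with Second-Moment Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For minmax testing between moment-constrained uncertainty sets on a $d$-dimensional cube, Magesh, Sun, Veeravalli and Zou showed that quantizing the observation to $O(\delta^{-d})$ letters raises the worst-case error by at most $\delta$. We study how far this can be improved by an arbitrary randomized quantizer that is fixed before the training data are seen. We consider one observation, first and second moments, a fixed dimension, and a fixed, sufficiently small radius. Deterministic quantizers give no improvement. With coordinate-wise moments and two hypotheses, the optimal number of letters is $\Theta(\log(1/\delta))$. When the cross moments are also constrained, a power of $1/\delta$ is necessary for every $d\ge2$. In that case $O(\delta^{-d/2})$ letters suffice for any number of hypotheses, and our main result is that $\Omega(\delta^{-(d/2-3\log_2 d-5)})$ letters are necessary, even for two. Thus the exponent $d$ can be halved, and the factor one half is optimal as $d\to\infty$.

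## I. Introduction

Robust hypothesis testing, which goes back to Huber [2], seeks decision rules that work when each distribution is only known to lie in an uncertainty set. Sets defined by moments [3], [4] are attractive because they are easily built from training data. Magesh, Sun, Veeravalli and Zou [1] studied the Bayesian minmax problem for $m\ge2$ such sets. They move the observation to the nearest of $N$ grid points and apply a finite-alphabet test. For Lipschitz moment functions, the excess worst-case error is $O(N^{-1/d})$ [1, Theorem 5].

The grid in this guarantee does not depend on the training data, so a single quantizer serves every instance. This differs from robust decentralized detection [5], where quantizers are designed for given uncertainty sets. We ask how many letters a quantizer needs in order to serve every instance. It may be randomized and tailored to the moment functions, and its letters need not represent points of the sample space. Since there are only finitely many moments, counting linear dimensions gives no bound that grows with the accuracy. A converse has to use the nonnegativity of probabilities.

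A related subject is the approximation of convex sets by projections of polytopes. Ben-Tal and Nemirovski [7] showed that a disc needs $\Theta(\log(1/\delta))$ inequalities at accuracy $\delta$. Lower bounds for the semidefinite cone [10], [11] concern growth with the dimension. Our problem is also close to the one-way classical simulation of quantum states; see [12], [13] for protocols and [14] for lower bounds in terms of the dimension. We make no priority claim about exact simulation. Our subject is the rate as $\delta\to0$ in fixed dimension, for which we know of no earlier polynomial lower bound in the testing problem.

### A. Our Contributions

The results concern one observation, with $d$ and the radius $\eta$ fixed and $\delta\to0$. The lower bounds require $\eta$ to be below a constant determined by the moment functions.

- For first and second moments, with or without cross moments, deterministic quantizers need $\Omega(\delta^{-d})$ letters. The rate in [1] is optimal among them (Claim 1).
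- For coordinate-wise first and second moments, which are the constraints used in the experiments of [1], the optimal randomized quantizer for two hypotheses has $\Theta(\log(1/\delta))$ letters (Theorem 1).
- With all first and second moments, $O(\delta^{-d/2})$ letters suffice for every $m$, and $O(\delta^{-(d-1)/2}\log(1/\delta))$ suffice for $m=2$ (Theorem 2).
- With these moments and $d\ge2$, every randomized quantizer needs $\Omega(\delta^{-(d/2-3\log_2d-5)})$ letters (Theorem 3). This bound is informative for large $d$. A second bound, $\Omega(\delta^{-\min\{(d-1)/4,\,1\}})$, covers small $d$ (Theorem 4). In the plane, adding the single moment $x_1x_2$ therefore changes the binary answer from logarithmic to polynomial.

Theorem 1 adapts the folding construction and vertex count of [7] (see also Hrubeš [8]) and a maximum-volume argument of Rothvoß [9]. The unbiased rounding in Theorem 2 is classical [6]. The converses use the smoothing effect of random projections [15]. They compare mass on nearby hyperplanes, in the spirit of the high–low method for incidences [16]; see [17] for a related discrepancy bound for points and half-planes. The main new step is Lemma 5, which bounds how often a spread-out nonnegative function can have much less mass on a hyperplane than on a nearby parallel one.

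## II. Problem Setup

Let $\mathcal X=[-1,1]^d$, an affine image of the cube used in [1]. Let $\psi=(\psi_1,\dots,\psi_K)$ be such that $1,\psi_1,\dots,\psi_K$ is a basis of a space $\mathcal F$, which is one of
$$\mathcal F_{\rm diag}=\operatorname{span}\{1,x_k,x_k^2:k\in[d]\},\qquad \mathcal F_{\rm full}=\{\text{polynomials of degree at most }2\}.$$
Training sequences with empirical distributions $\hat Q_1,\dots,\hat Q_m$ define the uncertainty sets
$$\mathcal P_i=\{P:\|E_P\psi-c_i\|_\infty\le\eta\},\qquad c_i=E_{\hat Q_i}\psi .$$
An *instance* is a choice of training sequences for which these sets are disjoint. A test is a measurable map $\phi$ from $\mathcal X$ to the probability simplex $\Delta_m$. With equal priors, its worst-case error and the minmax error are
$$W(\phi)=1-\frac1m\sum_{i=1}^m\inf_{P\in\mathcal P_i}E_P\phi_i,\qquad \gamma=\inf_\phi W(\phi).$$

An *$N$-letter quantizer* is a measurable map $q:\mathcal X\to\Delta_N$, which emits letter $j$ with probability $q_j(x)$. A *decoder* $t_1,\dots,t_N\in\Delta_m$ produces the test $\phi=\sum_jq_jt_j$. We call $q$ *$\delta$-sufficient for $m$ hypotheses* if every instance with at most $m$ hypotheses has a decoder with $W(\phi)\le\gamma+\delta$. Let $N_m(\delta)$ be the least number of letters of such a quantizer. Then $N_m\ge N_2$, and [1] gives $N_m(\delta)=O(\delta^{-d})$.

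**Remark 1.** Only the decoder depends on the training data. If the quantizer could depend on them, it could run the test itself and use $m$ letters.

The body $\mathcal C=\operatorname{conv}\psi(\mathcal X)$ has nonempty interior. Fix $c_0$ and $\eta_0>0$ with $c_0+[-2\eta_0,2\eta_0]^K\subset\mathcal C$. Throughout, $\delta$ is sufficiently small. The constants $c,C>0$, and those in asymptotic notation, depend only on $d$, $\psi$ and $\eta>0$. We write $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$.

We use the duality of [1, Theorem 3] in the following form.

**Lemma 1.** *For every instance and every test $\phi$, there are $f_i\in\mathcal F$ with $f_i\le\phi_i$ whose nonconstant coefficients are bounded by $C$, such that every test $\phi'$ with $\phi_i'\ge f_i-\delta$ for all $i$ has $W(\phi')\le W(\phi)+\delta$. In particular, $\sum_i(f_i)_+\le1$.*

*Proof.* The function $\Phi(y)=\inf\{E_P\phi_i:\|E_P\psi-y\|_\infty\le\eta\}$ is convex, and it lies in $[0,1]$ when $\|y-c_i\|_\infty\le\eta$. It therefore has a subgradient $\lambda$ at $c_i$, with $\|\lambda\|_1\le1/\eta$. Put
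$$f_i(x)=\Phi(c_i)+\langle\lambda,\psi(x)-c_i\rangle+\eta\|\lambda\|_1 .$$
Then $\phi_i(x)\ge\Phi(\psi(x)+\eta\operatorname{sgn}\lambda)\ge f_i(x)$. Moreover, $E_Pf_i\ge\Phi(c_i)=\inf_{P'\in\mathcal P_i}E_{P'}\phi_i$ for all $P\in\mathcal P_i$. ∎

## III. Insights from the Binary Case

We identify a binary test with $\phi=\phi_1$. All our lower bounds start from the fact that some binary instances nearly determine their good tests.

**Lemma 2.** *Let $\eta\le\eta_0$. Let $\ell(x)=\langle u,x\rangle-b$, where $|u|=1$, $|b|\le1/2$ and $\ell^2\in\mathcal F$. There is a binary instance in which every test with $W(\phi)\le\gamma+\delta$ satisfies*
$$\|\phi-\tilde\ell^{\,2}\|_\infty\le C\delta\quad\text{for some affine }\tilde\ell\text{ with }\ \big\|\tilde\ell-\ell/\|\ell\|_\infty\big\|_\infty\le C\sqrt\delta. \tag{1}$$
*Here the norms are suprema over $\mathcal X$. In particular,*
$$c\,\ell^2-C\delta\le\phi\le C(\ell^2+\delta)\quad\text{on }\mathcal X. \tag{2}$$

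*Proof.* Write $F=\ell^2/\|\ell\|_\infty^2=w_0+\langle w,\psi\rangle$. Since $0\le F\le1$, we have $\|w\|_1\le C$. Choose $x_+$ with $F(x_+)=1$. Let $\nu$ be uniform on the disc $\{\ell=0,\ |x-bu|\le1/4\}$, which is a point if $d=1$. Set
$$y_1=\tfrac12(\psi(x_+)+c_0),\qquad y_2=\tfrac12(E_\nu\psi+c_0).$$
The cubes $y_i+[-\eta,\eta]^K$ lie in $\mathcal C$, where empirical moment vectors are dense. Choose training data with $c_i$ in the $i$-th cube, with $c_1$ within $\delta$ of $y_1+\eta\operatorname{sgn}w$ and $c_2$ within $\delta$ of $y_2-\eta\operatorname{sgn}w$.

For all $P_i\in\mathcal P_i$ we then have $E_{P_1}F-E_{P_2}F\ge\frac12-2\delta\|w\|_1$. Hence the two sets are disjoint and $\gamma\le W(F)\le\frac14+C\delta$.

Let $\mu,\mu'$ be any distributions with moment vector $c_0$. The equal mixture of $\mu$ and the point mass at $x_+$ lies in $\mathcal P_1$, and $(\nu+\mu')/2$ lies in $\mathcal P_2$. Evaluating the error of $\phi$ at this pair gives
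$$(1-\phi(x_+))+E_\nu\phi+(E_{\mu'}\phi-E_\mu\phi)\le C\delta .$$
Thus $1-\phi(x_+)$, $E_\nu\phi$ and $|E_{\mu'}\phi-E_\mu\phi|$ are all $O(\delta)$. The last bound extends to any two distributions with equal moment vectors. Indeed, $c_0$ is interior to $\mathcal C$, so mixing both with a common third distribution, in a fixed proportion, moves their moment vector to $c_0$.

Fix $K+1$ points at which interpolation from $\mathcal F$ is unique, and let $g\in\mathcal F$ interpolate $\phi$ there. Then $\phi(x)-g(x)$ is the integral of $\phi$ against a signed measure that annihilates $\mathcal F$ and has total variation $O(1)$. Therefore $\|\phi-g\|_\infty\le C\delta$. After adding $C\delta$ to $g$, we may assume that $g\ge0$ on $\mathcal X$.

Write $x=y+su$ with $\ell(y)=0$, so that
$$g(x)=g(y)+s\,\alpha(y)+\kappa s^2$$
with $\alpha$ affine and $|\kappa|\le C$. Since $g\ge0$ and $E_\nu g\le C\delta$, equivalence of norms shows that the restriction of $g$ to the hyperplane has coefficients $O(\delta)$. Nonnegativity at $s=\pm\sqrt\delta$, for $y$ in the disc, then shows that $\alpha$ has coefficients $O(\sqrt\delta)$. Evaluation at $x_+$ gives $\kappa\|\ell\|_\infty^2=1+O(\sqrt\delta)$, where $1\le\|\ell\|_\infty\le\sqrt d+1$. Hence $\tilde\ell=\sqrt\kappa\,s+\alpha(y)/(2\sqrt\kappa)$ satisfies (1), and (2) follows. ∎

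**Claim 1.** *Let $\eta\le\eta_0$. For either space $\mathcal F$, a deterministic quantizer that is $\delta$-sufficient for two hypotheses has $\Omega(\delta^{-d})$ letters.*

*Proof.* Apply Lemma 2 with $\ell=x_k$ to obtain $\tilde\ell_k$, for $k\in[d]$. If $x,x'\in[1/2,1]^d$ receive the same letter, every decoded test agrees at $x$ and $x'$. Since $\tilde\ell_k\ge1/4$ at both points, (1) gives $|\tilde\ell_k(x)-\tilde\ell_k(x')|\le C\delta$. The linear part of $(\tilde\ell_1,\dots,\tilde\ell_d)$ is within $O(\sqrt\delta)$ of the identity, so $|x-x'|\le C\delta$. Comparing volumes proves the claim. ∎

For coordinate-wise moments, randomization gives an exponential saving.

**Lemma 3.** *Fix a Lipschitz constant. There is a quantizer with $O(\log(1/\delta))$ letters with the following property. Whenever $f_1,f_2\in\mathcal F_{\rm diag}$ have that Lipschitz constant and $(f_1)_++(f_2)_+\le1$, some decoder gives $\phi\ge f_1-\delta$ and $1-\phi\ge f_2-\delta$.*

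*Proof.* We first treat one polynomial $p$ of degree at most two with $0\le p\le\rho$ on $[0,1]$. The difference $p-(\sqrt{p(0)}(1-x)-\sqrt{p(1)}\,x)^2$ vanishes at both endpoints, so
$$p(x)=\kappa(x-a)^2+\beta x(1-x),\qquad a\in[0,1],\quad 0\le\kappa\le4\rho .$$
Nonnegativity near $a$ gives $\beta\ge0$, and evaluation at $1/2$ gives $\beta\le4\rho$.

Let $\tau(x)=1-|2x-1|$ and $v_l(x)=2\tau^l(x)-1$, where $\tau^l$ is the $l$-th iterate. Iterating the identity $(v-v')^2=(|v|-|v'|)^2+4(v_+v'_-+v_-v'_+)$ gives
$$(x-a)^2=\sum_{l=0}^{L-1}4^{-l}\big[v_l(x)_+v_l(a)_-+v_l(x)_-v_l(a)_+\big]+4^{-L}\big(\tau^L(x)-\tau^L(a)\big)^2 .$$
Emit the letter $(l,\pm)$ with probability $\frac124^{-l}v_l(x)_\pm$ and the letter $*$ with probability $x(1-x)$. These probabilities sum to at most $\frac23+\frac14$. Emit a null letter otherwise. Give the three kinds of letters the weights $2\kappa v_l(a)_\mp$, $\beta$ and $0$, respectively. The weights lie in $[0,8\rho]$, and the expected weight is within $4^{1-L}\rho$ of $p(x)$. The emission probabilities do not depend on $p$.

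Now divide $\mathcal X$ into $O(1)$ cubes, on each of which every admissible $f_i$ varies by at most $\rho=1/(32d)$. On a given cube, choose $g$ as follows:

- If $f_1\ge0$ throughout the cube, take $g=f_1$.
- Otherwise, if $f_2\ge0$ throughout the cube, take $g=1-f_2$.
- Otherwise $f_1,f_2\le\rho$ on the cube, and we take $g=1/2$.

In each case $g\in\mathcal F_{\rm diag}$, and on the cube $0\le g\le1$, $g\ge f_1$ and $1-g\ge f_2$. By exchanging $g$ with $1-g$ if necessary, assume that $\min g\le1/2$. Write $g=\min g+\sum_kp_k(x_k)$ with $0\le p_k\le\rho$.

The quantizer reports the cube, a uniformly random $k\in[d]$, and the letter described above for $x_k$ rescaled to $[0,1]$. The decoder accepts with probability $\min g$ plus $d$ times the weight of that letter for $p_k$. This number is at most $\frac12+8d\rho<1$, and its expectation is within $4^{-L}$ of $g(x)$. Take $L=\lceil\log_4(1/\delta)\rceil$. ∎

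**Theorem 1.** *For $\mathcal F_{\rm diag}$ and $\eta\le\eta_0$, we have $N_2(\delta)=\Theta(\log(1/\delta))$.*

*Proof.* For the upper bound, take a test with $W(\phi)\le\gamma+\delta/2$ and apply Lemmas 1 and 3 with accuracy $\delta/2$.

For the lower bound, let $q$ be $\delta$-sufficient with $N$ letters, and restrict it to the first coordinate axis. Let $\Delta=C_1\sqrt{N\delta}$ with $C_1$ large. Apply (1) with $\ell=x_1-b$, for values of $b\in[-1/2,1/2]$ spaced $2\Delta$ apart, and divide by the leading coefficient of $\tilde\ell^{\,2}$. We obtain $n\ge1/(2\Delta)$ points $a_1<\dots<a_n$ in $[-1,1]$, at least $\Delta$ apart, and vectors $t^i\in\mathbb R_+^N$ with
$$|\langle t^i,q(x)\rangle-(x-a_i)^2|\le C\delta\qquad(x\in[-1,1]).$$

For $(z,y)\in\mathbb R^N\times\mathbb R^2$, define
$$g_a(y)=y_2-2ay_1+a^2,\qquad e_i(z,y)=\langle t^i,z\rangle-g_{a_i}(y).$$
The affine functions $e_i$ span a space of dimension at most $N+3$. Among them, choose a basis of largest absolute determinant. By Cramer's rule, every $e_i$ has coefficients in $[-1,1]$ in this basis.

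Let $\Pi$ be the set of $(z,y)\in\Delta_N\times[-1,1]^2$ at which every basis function has absolute value at most $C\delta$. This polytope is defined by at most $3N+10$ inequalities, so it has at most $2^{3N+10}$ vertices. It contains every point $(q(x),x,x^2)$. Since $\langle t^i,z\rangle\ge0$, we have $g_{a_i}\ge-(N+3)C\delta>-\Delta^2$ on $\Pi$.

As $g_{a_i}(a_i,a_i^2)=0$, each $g_{a_i}$ is nonpositive at some vertex. Suppose that one vertex serves both $i$ and $i'\ge i+2$. The monic quadratic $a\mapsto g_a(y)$ is then at most $-\Delta^2$ at $a_{i+1}$, which is impossible. Hence $1/(2\Delta)\le n\le2^{3N+11}$, and $N=\Omega(\log(1/\delta))$. ∎

## IV. Robust Multi-Hypothesis Testing with Cross Moments

In this section $\mathcal F=\mathcal F_{\rm full}$. We first halve the exponent of [1], and then show that little more is possible.

### A. Achievability

**Theorem 2.** *For $\mathcal F_{\rm full}$ and any fixed $\eta>0$, we have $N_m(\delta)=O(\delta^{-d/2})$ uniformly in $m$, and $N_2(\delta)=O(\delta^{-(d-1)/2}\log(1/\delta))$.*

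*Proof.* Take a test with $W(\phi)\le\gamma+\delta/2$ and the functions $f_i$ of Lemma 1. Round each coordinate of $x$, without bias, to a neighboring point of a grid with spacing at most $c\sqrt\delta$. Call the result $Z$. Since $EZ=x$ and $f_i$ has bounded second derivatives,
$$E\phi_i(Z)\ge Ef_i(Z)\ge f_i(x)-\delta/4$$
for small $c$. Lemma 1 gives the first bound.

For the second bound, round only the first $d-1$ coordinates. On each resulting line, $f_1$ and $f_2$ are univariate quadratics with a common Lipschitz bound. Apply Lemma 3 to the last coordinate, in dimension one and with accuracy $\delta/4$. ∎

### B. Converse in High Dimension

For $f\in L^1(\mathbb R^k)$, let $\mathcal Rf(u,b)$ be the integral of $f$ over the hyperplane $\langle u,x\rangle=b$. Let $du$ be the uniform probability measure on the unit sphere. For a constant $\Lambda=\Lambda(d)$ fixed in Lemma 5, define
$$D_h(f)=\iint\big(\mathcal Rf(u,b+h)-\Lambda\,\mathcal Rf(u,b)\big)_+\,db\,du .$$
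The functional $D_h$ is subadditive, and $D_h(f)\le\|f\|_1$ for $f\ge0$.

Inequality (2) will force the letters of a sufficient quantizer to have total $D_h$ at least $\delta$, for $h$ of order $\sqrt\delta$. We show that only letters of very small probability can supply this amount. We begin with polynomials.

**Lemma 4.** *Let $2\le k\le d$, $I=[0,1]^k$ and $I^*=[-2k,2k]^k$. There are $\Lambda_0$ and $C$, depending only on $d$, such that every real polynomial $p$ of degree at most $d$ on $\mathbb R^k$ and every $0<s\le1$ satisfy*
$$\iint\Big(\mathcal R(|p|\mathbf 1_I)(u,b+s)-\Lambda_0\,\mathcal R(|p|\mathbf 1_{I^*})(u,b)\Big)_+db\,du\le Cs^k\int_I|p| .$$

*Proof.* By permuting coordinates, it suffices to treat those $u$ whose largest coordinate in absolute value is $u_k$. The hyperplane $(u,b)$ is then the graph of an affine function $g$ on $\mathbb R^{k-1}$, with partial derivatives in $[-1,1]$. The hyperplane $(u,b+s)$ is the graph of $g+s'$, where $|s'|\le\sqrt k\,s$.

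The integrand vanishes unless the second hyperplane meets $I$. In that case $|g|\le2k$ on $Y=[0,1]^{k-1}$. Put
$$p_0(y)=p(y,g(y)),\qquad p_1(y)=p(y,g(y)+s').$$
By equivalence of norms on polynomials of degree at most $d$,
$$\mathcal R(|p|\mathbf 1_I)(u,b+s)\le\sqrt k\,\sup_Y|p_1|,\qquad \mathcal R(|p|\mathbf 1_{I^*})(u,b)\ge\int_Y|p_0|\ge c\sup_Y|p_0| . \tag{3}$$

Let $\Gamma=\{0,\frac1{d+1},\dots,1\}^{k-1}$. Call $y\in\Gamma$ *bad* if $p(y,\cdot)$ is not identically zero and has a complex root within $\sqrt k\,s$ of $g(y)$. Call it *good* otherwise. Factoring $p(y,\cdot)$ shows that $|p_1(y)|\le2^d|p_0(y)|$ at every good point.

*Case 1: the bad points lie in a proper affine subspace of $\mathbb R^{k-1}$.* Suppose that a polynomial of degree at most $d$ vanishes at all good points. Multiply it by a nonzero affine function that vanishes at the bad points. The product has degree at most $d+1$ and vanishes on $\Gamma$, so it is zero. Thus the maximum of the absolute value over the good points is a norm on polynomials of degree at most $d$. Since $\Gamma$ has finitely many subsets, $\sup_Y|p_1|\le C\sup_Y|p_0|$. By (3), the integrand is zero if $\Lambda_0$ is large enough.

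*Case 2: there are $k$ affinely independent bad points $y_1,\dots,y_k$.* Each $g(y_i)$ then lies in a union of at most $d$ intervals of length $2\sqrt k\,s$, determined by $p$ and $y_i$. The map $g\mapsto(g(y_1),\dots,g(y_k))$ is one of finitely many linear isomorphisms. On the region considered, $db\,du$ has bounded density with respect to Lebesgue measure on the coefficients of $g$. Hence this case occurs on a set of measure $O(s^k)$. On that set the integrand is at most $C\sup_I|p|\le C'\int_I|p|$. ∎

Next we pass from polynomials to arbitrary nonnegative functions. Fix a smooth probability density $\omega$ supported in the unit ball of $\mathbb R^d$, and let $\omega_\epsilon(x)=\epsilon^{-d}\omega(x/\epsilon)$. We write $a(I)=\int_Ia$.

**Lemma 5.** *There are $\Lambda$ and $C$, depending only on $d$ and $\omega$, with the following property. Let $2\le k\le d$ and $0<\epsilon\le h\le\sigma\le r$. Let $a\in L^1(\mathbb R^d)$ be nonnegative and supported in a cube of side $r$. Let $S=\sum_Ia(I)^2$, where $I$ runs over a grid of cubes of side $\sigma$. Then*
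$$D_h(a*\omega_\epsilon)\le C\Big[(h/\sigma)^k\|a\|_1+(r/\epsilon)^{k/2}\sqrt S\Big].$$

*Proof. Step 1: nearly smooth functions on $\mathbb R^k$.* Let $G\ge0$ be integrable and supported in a ball of radius $O(r)$ in $\mathbb R^k$. Suppose that $G=G_0+G_1$ with $G_0$ real and smooth. We claim that
$$D_h(G)\le C(h/\sigma)^k\|G\|_1+Cr^{k/2}\big(\|G_1\|_2+\sigma^{d+1}\|\nabla^{d+1}G_0\|_2\big). \tag{4}$$

Tile $\mathbb R^k$ with cubes $I$ of side $\sigma$, and enlarge each to $I^*$ as in Lemma 4. No point lies in more than $(4d+1)^d$ enlarged cubes. Take $\Lambda=(4d+1)^d\Lambda_0$. Since $G\ge0$, we have $D_h(G)\le\sum_ID^I(G)$, where the sum is over the cubes that meet the support of $G$, and
$$D^I(f)=\iint\big(\mathcal R(f\mathbf 1_I)(u,b+h)-\Lambda_0\mathcal R(f\mathbf 1_{I^*})(u,b)\big)_+db\,du .$$
The functional $D^I$ is $(1+\Lambda_0)$-Lipschitz on $L^1(I^*)$.

The Bramble–Hilbert lemma [18, Lemma 4.3.8] provides a polynomial $p_I$ of degree at most $d$ with
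$$\|G_0-p_I\|_{L^1(I^*)}\le C\sigma^{d+1}\|\nabla^{d+1}G_0\|_{L^1(I^*)} .$$
Let $e_I=\|G-p_I\|_{L^1(I^*)}$. Because $G\ge0$, the function $|p_I|$ is also within $e_I$ of $G$ in $L^1(I^*)$. Lemma 4, rescaled with $s=h/\sigma$, gives
$$D^I(G)\le D^I(|p_I|)+Ce_I\le C(h/\sigma)^k\int_IG+C'e_I .$$
The enlarged cubes have bounded overlap, and their union has volume $O(r^k)$. Summing over $I$ and applying the Cauchy–Schwarz inequality proves (4).

*Step 2: random projection.* Let $f=a*\omega_\epsilon$, let $V$ be a uniformly random $k$-dimensional subspace of $\mathbb R^d$, and let $G$ be the marginal of $f$ on $V$. For unit vectors $u\in V$ we have $\mathcal RG(u,b)=\mathcal Rf(u,b)$. Hence $D_h(f)=E_VD_h(G)$, and $\|G\|_1=\|a\|_1$.

The Fourier transform of $G$ is the restriction to $V$ of $\hat f(\xi)=\int f(x)e^{-i\langle\xi,x\rangle}dx$. Let $G_0$ be the part of $G$ with frequencies $|\xi|\le1/\sigma$. Polar coordinates give $E_V\int_VF=c\int_{\mathbb R^d}F(\xi)|\xi|^{k-d}d\xi$ for $F\ge0$. By Plancherel's theorem,
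$$E_V\big(\|G_1\|_2^2+\sigma^{2d+2}\|\nabla^{d+1}G_0\|_2^2\big)\le C\int\min\{1,\sigma|\xi|\}^{2d+2}\,|\xi|^{k-d}\,|\hat a(\xi)|^2\,|\hat\omega(\epsilon\xi)|^2\,d\xi . \tag{5}$$

For $\lambda\ge1/\sigma$, let $\beta$ be the uniform density on the centered ball of radius $1/\lambda$. Then $\hat\beta\ge\cos1$ on $|\xi|\le\lambda$, so
$$\int_{|\xi|\le\lambda}|\hat a|^2\le C\|a*\beta\|_2^2\le C\lambda^d\iint_{|x-y|\le2\sigma}a(x)a(y)\,dx\,dy\le C\lambda^dS .$$
The ball $|\xi|\le1/\sigma$ therefore contributes at most $C\sigma^{-k}S$ to (5). Since $\hat\omega$ decays rapidly, the shell $\lambda/2<|\xi|\le\lambda$ contributes at most $C\lambda^k(1+\epsilon\lambda)^{-2d}S$. Summing over $\lambda=2/\sigma,4/\sigma,\dots$ bounds (5) by $C\epsilon^{-k}S$. Taking expectations in (4) completes the proof. ∎

Lemma 5 is useful when the mass of a large cube is spread over many small ones. We now show that every letter of non-negligible probability has this property, near each point, at one of $O(\log d)$ scales.

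**Theorem 3.** *For $\mathcal F_{\rm full}$, $d\ge2$, $\eta\le\eta_0$ and every $m\ge2$,*
$$N_m(\delta)\ge c\,\delta^{-(d/2-3\log_2d-5)} .$$

*Proof.* Let $q$ be $\delta$-sufficient for two hypotheses, with $N$ letters. Let $B$ be the open unit ball and $a_j=q_j\mathbf 1_B$. Put $\epsilon=\sqrt\delta$ and $h=A\epsilon$, where $A\ge2$ is a constant chosen below.

*Step 1: the total of $D_h$ is large.* Fix $u$ and $|b|\le1/2$. By Lemma 2, some $\phi=\sum_jt_jq_j$ with $t_j\in[0,1]$ satisfies (2). Let $f=(\phi\mathbf 1_B)*\omega_\epsilon$. Then $\mathcal Rf(u,b')$ is an average of $\mathcal R(\phi\mathbf 1_B)(u,\cdot)$ over $[b'-\epsilon,b'+\epsilon]$. Slices of $B$ within distance $3/4$ of the origin have area bounded above and below. So, when $h+\epsilon\le1/4$,
$$\mathcal Rf(u,b+h)\ge\big(c(A-1)^2-C\big)\delta,\qquad \mathcal Rf(u,b)\le C\delta,$$
with constants independent of $A$. Fix $A$ so large that $\mathcal Rf(u,b+h)-\Lambda\mathcal Rf(u,b)\ge\delta$. Since $0\le t_j\le1$,
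$$\sum_j\big(\mathcal R(a_j*\omega_\epsilon)(u,b+h)-\Lambda\mathcal R(a_j*\omega_\epsilon)(u,b)\big)_+\ge\delta .$$
The decoder no longer appears. Integrating over $u$ and $|b|\le1/2$ gives
$$\sum_{j=1}^ND_h(a_j*\omega_\epsilon)\ge\delta. \tag{6}$$

*Step 2: choice of scales.* Let $n=\lceil\log_4(d/2)\rceil$ and $k_i=\max\{2,\lceil d/4^i\rceil\}$ for $0\le i\le n$. Then $k_0=d$, $k_n=2$ and $k_i\le4k_{i+1}$. For a constant $M\ge A$ chosen below, let $\sigma_i$ be the integer power of two with
$$M\epsilon^{1-2/k_i}\le\sigma_i<2M\epsilon^{1-2/k_i},$$
and let $\theta=M^{-2}(2M)^{-d}\epsilon^{12}$. We have $h\le\sigma_0\le\dots\le\sigma_n$ and $\sigma_n\ge2$. For $i<n$,
$$(h/\sigma_i)^{k_i}\le\frac{A\delta}M,\qquad(\sigma_{i+1}/\epsilon)^{k_i/2}\sqrt\theta\le(2M)^{d/2}\epsilon^{-4}\sqrt\theta=\frac\delta M. \tag{7}$$
Use dyadic grids anchored at $(-1,\dots,-1)$, and let $I_i(x)$ be the cube of side $\sigma_i$ that contains $x$. For $x\in B$, the cube $I_n(x)$ contains all of $B$.

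*Step 3: heavy letters contribute little.* Call letter $j$ *heavy* if $\|a_j\|_1>\theta^{-n}\sigma_0^d$. Fix a heavy letter and write $a=a_j$. Since $a\le1$, we have $a(I_0(x))\le\sigma_0^d$. Every $x\in B$ therefore has a smallest index $i(x)<n$ for which
$$a(I_i(x))\le\theta\,a(I_{i+1}(x)).$$

For $i<n$ and a grid cube $J$ of side $\sigma_{i+1}$, let $a_{i,J}$ be the restriction of $a$ to $\{x\in J\cap B:i(x)=i\}$. These functions sum to $a$. Every grid cube $I$ of side $\sigma_i$ has $a_{i,J}(I)\le\theta a(J)$, so $\sum_Ia_{i,J}(I)^2\le\theta a(J)^2$.

Apply Lemma 5 with $k=k_i$, $\sigma=\sigma_i$ and $r=\sigma_{i+1}$. By (7),
$$D_h(a_{i,J}*\omega_\epsilon)\le\frac{C(A+1)\delta}M\,a(J),$$
with $C$ independent of $M$. Sum over $J$, over $i$ and over the heavy letters. Since $\sum_j\|a_j\|_1=\operatorname{vol}B$, the heavy letters contribute at most $Cn(A+1)\operatorname{vol}(B)\,\delta/M$ to (6). Fix $M$ so that this is at most $\delta/2$.

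*Step 4: counting the other letters.* Every other letter contributes at most $\|a_j\|_1\le\theta^{-n}\sigma_0^d$ to (6). Hence
$$N\ge\frac\delta2\,\theta^n\sigma_0^{-d}\ge c\,\epsilon^{2+12n-(d-2)}=c\,\delta^{-(d/2-2-6n)} .$$
Finally, $6n\le3\log_2d+3$. ∎

**Remark 2.** Theorem 3 also holds when the quantizer and decoder share a random seed independent of the observation, as in dithered quantization. Inequality (6) then holds on average over the seed, and the estimates in Steps 3 and 4 hold for each seed.

### C. Converse in Low Dimension

A different argument rules out an analogue of Theorem 1 as soon as $d=2$.

**Theorem 4.** *For $\mathcal F_{\rm full}$, $d\ge2$, $\eta\le\eta_0$ and every $m\ge2$,*
$$N_m(\delta)\ge c\,\delta^{-\min\{(d-1)/4,\,1\}} .$$

*Proof.* We use only (2), which is preserved under restriction to a coordinate subspace. We may therefore assume that $d\le5$. Keep the notation $a_j=q_j\mathbf 1_B$ and $h=A\sqrt\delta$, and define
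$$Tf(u,b)=\mathcal Rf(u,b+h)+\mathcal Rf(u,b-h)-2\mathcal Rf(u,b).$$
The Fourier transform of $\mathcal Rf(u,\cdot)$ is $\lambda\mapsto\hat f(\lambda u)$. For $s\ge0$ and $d\le5$ we have $(2-2\cos s)^2\le Cs^{d-1}$. Hence, for bounded $f$ supported in $B$,
$$\iint|Tf|^2\,db\,du=c\int\big(2-2\cos(h|\xi|)\big)^2|\xi|^{1-d}|\hat f(\xi)|^2d\xi\le Ch^{d-1}\|f\|_2^2. \tag{8}$$

For $l\ge0$, let $f_{j,l}=2^la_j\mathbf 1\{2^{-l-1}<a_j\le2^{-l}\}$, and let $U_j=(\sum_l|Tf_{j,l}|^2)^{1/2}$. For fixed $j$, the functions $f_{j,l}$ are at most one and are nonzero on disjoint sets. Thus (8) gives $\iint U_j^2\le Ch^{d-1}$.

Fix $u$ and $|b|\le1/2$, and let $\phi=\sum_jt_jq_j$ satisfy (2). If $A$ is a large enough constant, then $\sum_jt_jTa_j(u,b)\ge\delta$. Also, $t_ja_j\le\phi\le C_2\delta$ on the slab $|\ell|\le h$, for a constant $C_2$. So $f_{j,l}$ vanishes on this slab whenever $t_j2^{-l}>2C_2\delta$. Therefore
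$$|t_jTa_j(u,b)|\le\sum_{l:\ t_j2^{-l}\le2C_2\delta}t_j2^{-l}\,|Tf_{j,l}(u,b)|\le4C_2\delta\,U_j(u,b).$$
It follows that $1\le4C_2\sum_jU_j(u,b)$. Integrating over $u$ and $|b|\le1/2$ and applying the Cauchy–Schwarz inequality gives $1\le CNh^{(d-1)/2}$. ∎

## V. Conclusion

We studied quantizers fixed before the training data, for one observation under first and second moment constraints with a small fixed radius. The $O(\delta^{-d})$ letters used in [1] are optimal among deterministic quantizers. The gain from randomization depends on the cross moments. Without them, two hypotheses need $\Theta(\log(1/\delta))$ letters. With them, the optimal exponent is $d/2-O(\log d)$ for every number of hypotheses, and it is positive for every $d\ge2$.

Two questions remain open. We have not found the exact exponent in any fixed dimension $d\ge2$; for two hypotheses in the plane it lies between $1/4$ and $1/2$. We also do not know whether polylogarithmically many letters suffice for coordinate-wise moments when $m\ge3$.

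## References

[1] A. Magesh, Z. Sun, V. V. Veeravalli and S. Zou, "Robust multi-hypothesis testing with moment-constrained uncertainty sets," arXiv:2210.12869.

[2] P. J. Huber, "A robust version of the probability ratio test," *Ann. Math. Statist.*, 1965.

[3] C. Pandit, S. Meyn and V. V. Veeravalli, "Asymptotic robust Neyman–Pearson hypothesis testing based on moment classes," *Proc. IEEE ISIT*, 2004.

[4] G. Gül, "From asymptotic to finite-sample minimax robust hypothesis testing," arXiv:2602.19803.

[5] V. V. Veeravalli, T. Başar and H. V. Poor, "Minimax robust decentralized detection," *IEEE Trans. Inf. Theory*, 1994.

[6] A. Madansky, "Bounds on the expectation of a convex function of a multivariate random variable," *Ann. Math. Statist.*, 1959.

[7] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Math. Oper. Res.*, 2001.

[8] P. Hrubeš, "On the nonnegative rank of distance matrices," *Inf. Process. Lett.*, 2012.

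[9] T. Rothvoß, "Some 0/1 polytopes need exponential size extended formulations," *Math. Program.*, 2013.

[10] G. Braun, S. Fiorini, S. Pokutta and D. Steurer, "Approximation limits of linear programs (beyond hierarchies)," *Math. Oper. Res.*, 2015.

[11] H. Fawzi, "On polyhedral approximations of the positive semidefinite cone," *Math. Oper. Res.*, 2021.

[12] B. F. Toner and D. Bacon, "Communication cost of simulating Bell correlations," *Phys. Rev. Lett.*, 2003.

[13] A. Montina, "Approximate simulation of entanglement with a linear cost of communication," *Phys. Rev. A*, 2011.

[14] A. Montanaro, "Quantum states cannot be transmitted efficiently classically," *Quantum*, 2019.

[15] Y. Peres and W. Schlag, "Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions," *Duke Math. J.*, 2000.

[16] A. Cohen, C. Pohoata and D. Zakharov, "Lower bounds for incidences," *Invent. Math.*, 2025.

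[17] H. Hatami, K. Hosseini and S. Lovett, "Sign rank vs discrepancy," *Proc. Computational Complexity Conf.*, 2020.

[18] S. C. Brenner and L. R. Scott, *The Mathematical Theory of Finite Element Methods*, 3rd ed., Springer, 2008.
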